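# LIMITS OF HERMITE SERIES ESTIMATION OF A DENSITY ON A HALF-LINE

Claude

*Autonomous unpublished manuscript*

We determine how close to $1/n$ the mean integrated square error of a Hermite series estimate can come when the density is square integrable and vanishes on a half-line. For positive nondecreasing $\omega_n$, the rate $O(\omega_n/n)$ is attained for some such density if and only if $\sum 1/(n\omega_n)<\infty$. The lower bound holds for each density separately and for every rule that shrinks or deletes sample coefficients, even one that knows the density. Exact tests are also found for densities on an orthant and, under nonrandom truncation, for derivatives of the density and of the characteristic function. The half-line cannot be replaced by an interval: for each $\varepsilon>0$ there is a density with a gap for which a thinned series has error $O(n^{-1}(\log n)^{1/2+\varepsilon})$.

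**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. with density $f\in L^2$. Let $h_j$ be the Hermite functions, $a_j=\int fh_j$, and $\hat a_{jn}=n^{-1}\sum_l h_j(X_l)$. The estimate

$$\hat f_n=\sum_{j=0}^{q(n)}\hat a_{jn}h_j\tag{1}$$

was studied by Schwartz [14] and Walter [17]. When $(x-D)^rf\in L^2$, Walter bounded its mean integrated square error (MISE) by $O(n^{-1+5/(6r)})$, and by $O(n^{-1+1/(2r)})$ if $f$ has compact support. He also treated derivatives, the characteristic function and several variables. Greblicki and Pawlak [6] improved the rate to $n^{-2r/(2r+1)}$. Belomestny, Comte and Genon-Catalot [1] compared the method with the Fourier method, and Comte, Duval and Sacko [4] gave minimax lower bounds, including bounds for derivatives.

Walter recommended the method for life testing and for rapidly decreasing densities, which satisfy his hypothesis for every $r$. For the latter the error is $O(n^{-1+\varepsilon})$ for all $\varepsilon>0$, and bounds for fixed $r$ do not tell how much further one can go. The bound $1/n$ of Boyd and Steele [2] is attained by (1) at the standard normal density. We shall find the exact limit for densities which vanish on a half-line, as life-time densities and compactly supported densities do.

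We allow all *weighted estimates*

$$f_n^*=\sum_{j}\lambda_{jn}\hat a_{jn}h_j,\qquad -1\le\lambda_{jn}\le1,\tag{2}$$

where the weights may depend on the sample and on $f$. These include truncation at a point chosen from the data, term selection as in Kronmal and Tarter [8], thresholding, and the optimal weights of Watson [18]. Our lower bounds say that an error $R_n$ satisfies

$$\sum_n\frac1{n\,(nR_n)^{1/\alpha}}<\infty\qquad\text{and}\qquad\frac{nR_n}{(\log n)^\alpha}\to\infty .\tag{3}$$

The MISE of (2) satisfies (3) with $\alpha=1$ for every density in $L^2$ which vanishes on a half-line, and there is a converse. Thus no such density is estimated at the rate $n^{-1}\log n\log\log n$, while for each $\varepsilon>0$ one of them is estimated by (1) at the rate $n^{-1}\log n(\log\log n)^{1+\varepsilon}$.

For kernel estimates, Watson and Leadbetter [19] expressed the least MISE at a given density through the characteristic function; see [3] for the case of rate $1/n$. The theorems of Paley and Wiener [11] and Ingham [7] limit the decay of that function, and they are the model for our test. The closest result for Hermite series is the Ingham theorem of Ganguly and Thangavelu [5]. It excludes a bound $|a_j|\le C\exp(-j^{1/2}\theta(j^{1/2}))$, with $\theta$ decreasing to zero and $\int^\infty\theta(t)\,dt/t=\infty$, for a nonzero function vanishing on an interval. This produces some large coefficients. It is not enough for (2), since an estimate can retain a sparse set of terms at little cost. We prove that on a half-line a *positive proportion* of the coefficients are large, and show by an example that vanishing on an interval does not suffice.

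Section 2 collects facts about Hermite functions, and Section 3 proves the theorem on coefficients. Section 4 contains the lower bound for (2), and Section 5 those for derivatives and the characteristic function. Section 6 gives the converse and a minimax bound for arbitrary estimates. The example is in Section 7, and several variables are treated in Section 8.

**2. Hermite functions of integer and complex order.** We write $\|\cdot\|$ for the $L^2$ norm and $\log^-u=\max(0,-\log u)$. The positive constants $c,C$ may depend on the density and on fixed parameters, but not on running indices. We have

$$xh_j=\sqrt{\tfrac j2}\,h_{j-1}+\sqrt{\tfrac{j+1}2}\,h_{j+1},\qquad Dh_j=\sqrt{\tfrac j2}\,h_{j-1}-\sqrt{\tfrac{j+1}2}\,h_{j+1}.\tag{4}$$

Let $T$ denote either $D$ or multiplication by $x$. For $g=\sum g_jh_j$ it follows that

$$\|T^pg\|^2\le C_p\sum(j+1)^pg_j^2,\qquad\|(x-D)^rg\|^2=2^r\sum(j+1)\cdots(j+r)\,g_j^2.\tag{5}$$

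Moreover ([10], 18.14.9; [17], Appendix),

$$|h_j(x)|\le1,\qquad|h_j(x)|\le C(j+1)^{-1/4}(1+|x|^{5/2}).\tag{6}$$

Uniformly on bounded sets, as $j\to\infty$,

$$h_j^{(p)}(x)=(2/\pi)^{1/2}(2j)^{p/2-1/4}\{\cos(\sqrt{2j}\,x-(j-p)\pi/2)+o(1)\}.\tag{7}$$

For $p=0$ see [15], Section 8.22; the other cases follow from (4). Condition $X_1$ to lie in a bounded interval of positive probability. The conditional variance of the cosine tends to $\frac12$ by the Riemann–Lebesgue lemma. Hence

$$\operatorname{Var}h_j^{(p)}(X_1)\ge cj^{p-1/2}\qquad\text{for all large }j.\tag{8}$$

Let $H_\nu$ be the Hermite function of complex order ([9], Chapter 10), and put

$$\psi_\nu(x)=\frac{e^{-x^2/2}H_\nu(x)}{2^\nu\pi^{1/2}\,\Gamma(1+\nu/2)},\qquad\kappa^2=2\nu+1.\tag{9}$$

This function is entire in $\nu$ and solves $\psi''=(x^2-\kappa^2)\psi$. It and its derivative decrease rapidly as $x\to+\infty$. It vanishes identically for $\nu=-2,-4,\dots$. It is positive for $-2<\nu<0$, since $\Gamma(-\nu)H_\nu(x)=\int_0^\infty e^{-t^2-2tx}t^{-\nu-1}dt$ when $\nu<0$. At the nonnegative integers the duplication formula gives

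$$\psi_j=\gamma_jh_j,\qquad\gamma_j^2=\frac{\Gamma((j+1)/2)}{\pi\,\Gamma(1+j/2)}\le1.\tag{10}$$

We shall need the inequality

$$\Big(\int_{-M}^\infty|\psi_\nu|^2\Big)^{1/2}\le C_M\exp\Big(\frac\pi2|\operatorname{Im}\nu|+M|\operatorname{Im}\kappa|\Big),\qquad M\ge0,\ \nu\in\mathbb C.\tag{11}$$

To prove it, use the values of $H_\nu(0)$ and $H'_\nu(0)$, the reflection formula, and Cauchy's beta integral ([10], 5.12.5). They give

$$\psi_\nu'(0)=\frac2\pi\sin\frac{\pi\nu}2,\qquad\psi_\nu(0)=\frac1{\Gamma(\frac{1-\nu}2)\Gamma(1+\frac\nu2)}=\frac{2^{1/2}}{\pi^{3/2}}\int_0^{\pi/2}\frac{\cos((\nu+\frac12)t)}{(\cos t)^{1/2}}\,dt.$$

Both are $O(e^{\pi|\operatorname{Im}\nu|/2})$ and are real for real $\nu$. By Cauchy's estimate their imaginary parts are $O(|\operatorname{Im}\nu|)$ when $|\operatorname{Im}\nu|\le1$. Multiplying the differential equation by $\bar\psi_\nu$ and integrating, we find

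$$2\operatorname{Im}\nu\int_0^\infty|\psi_\nu|^2=\operatorname{Im}\big(\psi_\nu'(0)\overline{\psi_\nu(0)}\big).$$

This proves (11) for $M=0$ and nonreal $\nu$, and Fatou's lemma extends it to real $\nu$. On $[-M,0]$ we have

$$\psi_\nu(x)=\psi_\nu(0)\cos\kappa x+\psi_\nu'(0)\frac{\sin\kappa x}\kappa+\int_0^x\frac{\sin\kappa(x-t)}\kappa\,t^2\psi_\nu(t)\,dt.$$

Since $|\kappa^{-1}\sin\kappa x|\le|x|e^{|x\operatorname{Im}\kappa|}$, Gronwall's inequality applied to $|\psi_\nu(x)|e^{-|x\operatorname{Im}\kappa|}$ completes the proof of (11).

**3. Coefficients of a density on a half-line.** By (10) and (11), the numbers $\gamma_ja_j$ will be values of an entire function of exponential type at most $\pi/2$. A function of type less than $\pi$ cannot be large between the integers and small at nearly all of them. The following form of this principle is proved in the Appendix.

LEMMA 1. *Let $l$ and $L$ be integers, with $L$ larger than an absolute constant. Let $g$ be entire, with $|g(z)|\le e^{2|\operatorname{Im}z|}$ for $|\operatorname{Re}z-l|\le L+\frac12$. Suppose $|g(w)|\ge e^{-L/4}$ at a real $w$ with $|w-l|\le\frac12$. Then $|g(j)|\ge e^{-L}$ for at least $L/100$ integers $j$ with $|j-l|\le L$.*

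THEOREM 1. *Let $f\in L^2$ be a density which vanishes on a half-line. Then there are numbers $L_k\ge k$ with $\sum2^{-k}L_k<\infty$ such that, for every large $k$, the inequality $|a_j|\ge e^{-L_k}$ holds for at least $4^k/600$ indices $j$ in $J_k=[\frac124^k,\,3\cdot4^k]$.*

Reflection changes only the signs of the $a_j$, so we may assume that $f$ is supported in $[-M,\infty)$, $M\ge0$. By (11) the function $G(\nu)=\int f\psi_\nu$ is entire, and it is bounded by $\|f\|$ times the right side of (11).

We first show that $G$ has a convergent logarithmic integral. The map $\nu=(\kappa^2-1)/2$ takes the upper half-plane onto the complement of $[-\frac12,\infty)$. Since $G$ vanishes at $-2,-4,\dots$, the function

$$F(\kappa)=\frac{e^{iM\kappa}G(\nu)}{\sin(\pi\nu/2)}$$

is analytic for $\operatorname{Im}\kappa>0$. We have

$$|\sin(\pi\nu/2)|\ge ce^{\pi|\operatorname{Im}\nu|/2}\min\{1,\operatorname{dist}(\nu,2\mathbb Z)\}.\tag{12}$$

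Thus $F$ is uniformly bounded on the unit circles about $\nu=-2,-4,\dots$, and hence inside them. For the remaining zeros of the sine put $s_l=(4l+1)^{1/2}$, $l\ge0$. Then $2|\nu-2l|=|\kappa-s_l||\kappa+s_l|$, and the larger factor is at least 1. Let $d(t)$ be the smaller of 1 and the distance from $t$ to $\{\pm s_l\}$. We conclude that

$$|F(t+iy)|\le C\min\{1/d(t),\ 1+1/y\},\qquad y>0.\tag{13}$$

The mean of $\log(1/d)$ over $[s_l,s_{l+1}]$ is $O(\log(2+s_l))$. Therefore $\int\log(1/d(t))(1+t^2)^{-1}dt<\infty$.

For $0<\varepsilon\le\frac14$ the function $F(\cdot+i\varepsilon)$ is bounded and analytic in the closed upper half-plane, so

$$\log|F(\tfrac i2+i\varepsilon)|\le\frac1{2\pi}\int\frac{\log|F(t+i\varepsilon)|}{t^2+\frac14}\,dt.$$

The left side is bounded below uniformly in $\varepsilon$, because $G>0$ on $(-2,0)$. The integral of the positive part on the right is uniformly bounded by (13). Hence so is the integral of the negative part, and Fatou's lemma allows us to put $\varepsilon=0$ in it. For real $\kappa=t$, (12) gives $|G(\nu)|\ge c\,d(t)|F(t)|$. Consequently

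$$\int_0^\infty\frac{\log^-|G((t^2-1)/2)|}{1+t^2}\,dt<\infty.\tag{14}$$

Next we pass to the integers. When $\operatorname{Re}\nu>0$ we have $|\operatorname{Im}\kappa|\le|\operatorname{Im}\nu|(2\operatorname{Re}\nu)^{-1/2}$. Since $\pi/2<2$, there is a $C_0\ge1$ such that $g=G/C_0$ satisfies $|g(\nu)|\le e^{2|\operatorname{Im}\nu|}$ for all large $\operatorname{Re}\nu$. Let $v_k$ be the mean of $\log^-|g|$ over $[4^k,2\cdot4^k]$, and put $L_k=\lceil8v_k\rceil+k$. By (14), $\sum2^{-k}L_k<\infty$. In particular $L_k=o(2^k)$.

By Markov's inequality, $|g|\ge e^{-L_k/4}$ on at least half of $[4^k,2\cdot4^k]$. For large $k$, Lemma 1 therefore applies with $L=L_k$ to at least $4^k/2$ integers $l$ in this interval. Each supplies at least $L_k/100$ indices $j\in J_k$, and no index is supplied more than $3L_k$ times. By (10), $|a_j|\ge|g(j)|$, and the theorem follows.

REMARK. The literal analogue of the Paley–Wiener theorem, $\sum j^{-3/2}\log^-|a_j|<\infty$, is false. For the standard half-normal density, $a_2=a_4=\dots=0$.

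**4. Rates of convergence of weighted estimates.** All our lower bounds end with the same summation.

LEMMA 2. *Let $L_k\ge0$ and $\sum2^{-k}L_k<\infty$. Suppose that, for every large $k$, $nR_n\ge c2^{k\alpha}$ whenever $\log n\ge CL_k$. Then (3) holds.*

Put $\rho_n=(nR_n/c)^{1/\alpha}$, which tends to infinity. For large $k$, the $n$ with $2^{k-1}\le\rho_n<2^k$ satisfy $\log n<CL_k$. They contribute at most $2^{1-k}(1+CL_k)$ to $\sum1/(n\rho_n)$, so this series converges. Given $A>0$, choose $k$ with $A\log n\le2^k<2A\log n$. Then $L_k=o(\log n)$, so $\rho_n\ge A\log n$ for large $n$. This gives the second assertion.

THEOREM 2. *Let $f\in L^2$ be a density which vanishes on a half-line, and let $f_n^*$ be any estimates of the form (2). Then $R_n=E\|f_n^*-f\|^2$ satisfies*

$$\sum_n\frac1{n^2R_n}<\infty\qquad\text{and}\qquad\frac{nR_n}{\log n}\to\infty.$$

Let $k$ be large and $\log n\ge2L_k$, and let $j$ be one of the indices given by Theorem 1. Write $\sigma_j^2=\operatorname{Var}h_j(X_1)$ and $\delta=\sigma_jn^{-1/2}$. By (6) and (8), $c2^{-k}\le\sigma_j^2\le1$. Thus $|a_j|\ge n^{-1/2}\ge\delta$.

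The summands of $\hat a_{jn}$ are bounded by 1, and $n\sigma_j^2\ge ce^{2k}2^{-k}$ is large. A standard normal variable lies in $[\frac12,1]$ with probability greater than $0.14$. By the Berry–Esseen theorem, the event

$$\delta/2\le(a_j-\hat a_{jn})\operatorname{sgn}a_j\le\delta$$

therefore has probability at least $\frac18$. On this event $|\hat a_{jn}|\le|a_j|-\delta/2$, so $|\lambda_{jn}\hat a_{jn}-a_j|\ge\delta/2$ whatever the weight. Hence $E(\lambda_{jn}\hat a_{jn}-a_j)^2\ge\sigma_j^2/(32n)$. Summing over the $4^k/600$ indices gives $nR_n\ge c2^k$, and Lemma 2 proves the theorem.

REMARK. Nonrandom real weights of any size are also covered, since moving such a weight to the nearest point of $[0,1]$ does not increase the MISE.

**5. Rates for derivatives and for the characteristic function.** Following [17], we estimate $f^{(p)}$ by $\hat f_n^{(p)}$, and the characteristic function by the Fourier transform of $\hat f_n$. The MISE in the $p$th derivative of the latter is $2\pi E\|x^p(\hat f_n-f)\|^2$. Walter's bounds for the two problems coincide, but their limits differ.

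THEOREM 3. *Let $f\in L^2$ be a density which vanishes on a half-line, let $p\ge1$ be an integer, and let $q(n)$ in (1) be any nonrandom sequence.*

(a) *If $f^{(p)}\in L^2$, then $E\|\hat f_n^{(p)}-f^{(p)}\|^2$ satisfies (3) with $\alpha=2p+1$.*

(b) *If $x^pf\in L^2$, then the MISE in the $p$th derivative of the characteristic function satisfies (3) with $\alpha=2p-1$.*

Put $q=q(n)$ and $u=\sum_{j>q}a_jh_j$. Then $R_n=E\|T^p(\hat f_n-f)\|^2$ equals $\|T^pu\|^2$ plus the sum of the variances of the Hermite coefficients of $T^p\hat f_n$.

If $T=D$ and $j\le q-p$, the $j$th coefficient is $(-1)^pn^{-1}\sum_lh_j^{(p)}(X_l)$. If $T=x$, the coefficient of $h_{q+p}$ is $\hat a_{qn}\prod_{s=1}^p((q+s)/2)^{1/2}$. In both cases (8) gives $nR_n\ge cq^{\alpha/2}$ for large $q$.

For the bias, (4) shows that the coefficients of $g$ and $Tg$ satisfy $|g_{j+1}|\le|g_{j-1}|+2|(Tg)_j|$, where $g_{-1}=0$. If $g_0=0$, it follows that

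$$\max_{l\le j}|g_l|\le2j\max_{l\le j}|(Tg)_l|.$$

When $q\ge p$ this applies to $g=u,Tu,\dots,T^{p-1}u$. It yields $|a_j|\le(2j)^p\|T^pu\|$ for $j>q$.

Now let $k$ be large. If $q\ge\frac124^k$, the variance gives $nR_n\ge c2^{k\alpha}$. If $p\le q<\frac124^k$, Theorem 1 gives $R_n\ge(6\cdot4^k)^{-2p}e^{-2L_k}$. If $q<p$, then $R_n\ge c$, since $u\ne0$ and hence $T^pu\ne0$. As $L_k\ge k$, in all three cases $nR_n\ge c2^{k\alpha}$ once $\log n\ge CL_k$ with $C$ large. Lemma 2 completes the proof.

**6. Rates attained for densities with compact support.** We use the classical construction of smooth functions by infinite convolution. Let $\ell_s>0$ with $\sum_{s\ge1}\ell_s<\infty$. Let $\varphi$ be the density of $U_0+U_1+\cdots$, where the terms are independent, $U_0$ is uniform on some interval, and $U_s$ is uniform on $[-\ell_s,\ell_s]$.

The derivative of the density of $U_s$ is a measure of total variation $1/\ell_s$. Let one factor of $(D+i\lambda)^r$ act on each of the densities of $U_1,\dots,U_r$. Since $(x-D)^r(e^{x^2/2}v)=(-1)^re^{x^2/2}D^rv$ and $\varphi$ has compact support, we obtain

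$$\|(x-D)^r(e^{x^2/2+i\lambda x}\varphi)\|\le C\prod_{s=1}^r(|\lambda|+1/\ell_s)\tag{15}$$

for all real $\lambda$ and all $r\ge0$, with $C$ independent of both.

THEOREM 4. *Let $\omega_n$ be positive and nondecreasing with $\sum1/(n\omega_n)<\infty$, and let $I$ be an open interval. Then there are a $C^\infty$ density $f$ with compact support in $I$ and a nonrandom sequence $q(n)$ such that, for every integer $p\ge0$,*

$$E\|\hat f_n^{(p)}-f^{(p)}\|^2=O(\omega_n^{2p+1}/n),\qquad E\|x^p(\hat f_n-f)\|^2=O(\omega_n^{|2p-1|}/n).$$

We may replace $\omega_n$ by $\min(\omega_n,n^{1/4})$. Take $\ell_s=\delta/\omega_{2^s}$, which is summable by Cauchy's condensation test. Choose $\delta$ and $U_0$ so that $\varphi$ is supported in $I$. Let $f$ be the density proportional to $e^{x^2/2}\varphi$, and let $q=\lceil2\omega_n^2/\delta^2\rceil$.

If $2^r\le n<2^{r+1}$ and $r\ge p$, then (5) and (15) bound the squared bias by

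$$Cq^p(2q)^{-r}\|(x-D)^rf\|^2\le Cq^p(2q)^{-r}(\omega_n/\delta)^{2r}\le Cq^pn^{-2}.$$

This is within both of the stated bounds.

Put $K(x,y)=\sum_{j\le q}h_j(x)h_j(y)$. The integrated variance is at most $n^{-1}\sup_y\|T^pK(\cdot,y)\|^2$, with $y$ in the support of $f$. By (5) and (6) the supremum is $O(q^{p+1/2})$. This settles the case $T=D$ and the case $p=0$.

For $T=x$ and $p\ge1$, use $|x|^p\le C\{1+|x-y|(1+|x|)^{p-1}\}$ and the Christoffel–Darboux formula

$$(x-y)K(x,y)=\sqrt{\tfrac{q+1}2}\,\{h_{q+1}(x)h_q(y)-h_q(x)h_{q+1}(y)\}.$$

With (5) and (6) they give $\|x^pK(\cdot,y)\|^2\le Cq^{1/2}+Cq\cdot q^{-1/2}q^{p-1}=O(q^{p-1/2})$, as required.

Thus the tests in Theorems 2 and 3 are exact. At a single density no lower bound can hold for all estimates, since an estimate might be that density itself. Over a neighborhood defined by Walter's norms, however, the same test applies to every method.

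THEOREM 5. *Let $f_0$ be a rapidly decreasing (Schwartz) density which vanishes on some interval, and let $\varepsilon>0$. Let $\mathcal F$ consist of the densities $f$ with the same support as $f_0$ for which*

$$\|(x-D)^r(f-f_0)\|\le\varepsilon\|(x-D)^rf_0\|,\qquad r=0,1,2,\dots.$$

*Then the minimax MISE $R_n$ over $\mathcal F$, among all estimates, satisfies (3) with $\alpha=1$.*

By (5) and Schwarz's inequality, $A_r=\|(x-D)^rf_0\|$ is increasing and logarithmically convex. The function $v=e^{-x^2/2}f_0$ satisfies $\|v^{(r)}\|\le A_r$, and hence $\sup|v^{(r)}|\le A_{r+1}$. Put $\mu_r=A_r/A_{r-1}$. By the Denjoy–Carleman theorem ([12], Theorem 19.11), a nonzero function with these bounds can have a zero of infinite order only if $\sum1/\mu_r<\infty$. The increasing function $\Omega(t)=\sum_r\log^+(t/\mu_r)$ therefore satisfies

$$\int_0^\infty\Omega(t)t^{-2}dt=\sum_r1/\mu_r<\infty.$$

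Take $\ell_s=2/\mu_s$ for all sufficiently large $s$. Choose the other $\ell_s$ and $U_0$ so that $f_0\ge c>0$ on the support of $\varphi$. Choose $\tau$ so that $\varphi$ is bounded away from zero on an interval of length $2\pi/\tau$. Put

$$g_l=e^{x^2/2}\varphi(x)(\cos\tau lx-c_l),\qquad 1\le l\le2^k,$$

where $c_l\in[-1,1]$ makes $\int g_l=0$. Orthogonality on that interval gives $\|\sum t_lg_l\|^2\ge c\sum t_l^2$. Since $|\lambda|+\mu_s/2\le\max(2|\lambda|,\mu_s)$, (15) gives

$$\|(x-D)^rg_l\|\le CA_r\exp\Omega(2^{k+1}\tau).$$

Let $L_k=k+\Omega(2^{k+1}\tau)$, so that $\sum2^{-k}L_k<\infty$. If $\log n\ge2L_k$ and $\delta$ is a small constant, the functions

$$f_\theta=f_0+\delta n^{-1/2}\sum_l\theta_lg_l,\qquad\theta\in\{0,1\}^{2^k},$$

belong to $\mathcal F$ and are at least $f_0/2$. When $\theta$ and $\theta'$ differ in one place, the $\chi^2$ divergence of $f_\theta$ from $f_{\theta'}$ is at most $C/n$. That of the samples is then bounded.

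By Assouad's lemma ([16], Theorem 2.12), every estimate of $\theta$ has expected Hamming error at least $c2^k$ for some $\theta$. Replacing a density estimate by the nearest $f_\theta$ at most doubles its $L^2$ error. Thus $nR_n\ge c2^k$, and Lemma 2 applies.

REMARK. The error bounds in Theorem 4 use only the support of $f$ and the norms $\|(x-D)^rf\|$. They hold uniformly over $\mathcal F$ when $f_0$ is the density constructed there. The test in Theorem 5 is therefore exact as well.

**7. Densities with a gap.** Theorem 5 and the Ingham theorem of [5] require only that the density vanish on an interval. Theorems 1 and 2 are false under that hypothesis.

THEOREM 6. *Let $I$ be a bounded interval and let $\varepsilon>0$. Then there are a rapidly decreasing density $f$ which vanishes on $I$, and nonrandom finite sets $\Lambda_n$, such that*

$$E\Big\|\sum_{j\in\Lambda_n}\hat a_{jn}h_j-f\Big\|^2=O\big(n^{-1}(\log n)^{1/2+\varepsilon}\big).$$

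For $\zeta=s+it$, the generating function of the $h_j$ gives

$$\phi_\zeta(x):=h_0(x-s)e^{itx-ist/2}=e^{-|\zeta|^2/4}\sum_j\frac{\zeta^j}{(2^jj!)^{1/2}}h_j(x).\tag{16}$$

The sum of $\phi_{\rho\zeta}$ over the $N$th roots of unity $\rho$ contains only those $h_j$ with $N\mid j$. Such sums are familiar in quantum optics as superpositions of coherent states on a circle. We shall combine them so as to obtain both positivity and a gap.

Fix $0<2\gamma<\beta<1$ with $(1-\gamma)/\beta<\frac12+\varepsilon$. Let $\mathcal A$ be the Banach algebra of functions

$$w(x)=\int W(t)e^{itx}dt,\qquad\|w\|_{\mathcal A}=\int|W(t)|e^{|t|^\beta}dt<\infty.$$

It contains the compactly supported Gevrey functions of any order strictly between 1 and $1/\beta$. Choose two of them: $\chi$, with $0\le\chi\le1$ and $\chi=1$ on $I$, and $\xi$, with $\xi(x)=x$ on the support of $\chi$. Expanding $\chi e^{sx}=\chi e^{s\xi}$ in powers of $s$, we get $\|\chi e^{sx}\|_{\mathcal A}\le Ce^{C|s|}$. Hence

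$$\|\chi\phi_\zeta/h_0\|_{\mathcal A}\le C\exp\big(-\tfrac14(\operatorname{Re}\zeta)^2+|\operatorname{Im}\zeta|^\beta\big).\tag{17}$$

Let $t_0$ be large. Put $N(t)=1$ for $|t|<t_0$, and otherwise let $N(t)$ be the largest power of 3 not exceeding $|t|^\gamma$. Let $\sum'$ run over the $N(t)$th roots of unity $\rho\ne1$. Define

$$P_0=\int e^{-|t|^\beta}\phi_t\,dt,\qquad P_1=\int e^{-|t|^\beta}{\sum}'\phi_{\rho t}\,dt,\qquad Vw=\int W(t){\sum}'\phi_{i\rho t}\,dt.$$

Since $\bar\phi_\zeta=\phi_{\bar\zeta}$, the functions $P_0,P_1$ are real, and $Vw$ is real when $w$ is.

As $N=N(t)$ is odd, each point $\zeta=\rho t$ or $i\rho t$ occurring in $\sum'$ makes an angle of at least $\pi/(2N)$ with both axes. We have $\sin(\pi/2N)\ge1/N$ and $\cos(\pi/2N)\le1-1/N^2$. Therefore

$$|t|^{1-\gamma}\le|\operatorname{Re}\zeta|\le|t|(1-|t|^{-2\gamma}).\tag{18}$$

The first inequality in (18) produces the gap. Since $2-2\gamma>\beta$, it shows with (17) that $\chi(P_0+P_1)/h_0$ is bounded in $\mathcal A$ uniformly in $t_0$. It also shows that $w\mapsto\chi Vw/h_0$ has norm at most $\frac12$ when $t_0$ is large. By contraction there is a real $w\in\mathcal A$, with norm bounded uniformly in $t_0$, such that $h_0w=\chi(P_0+P_1-Vw)$. Put

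$$\Psi=(1-\chi)(P_0+P_1-Vw)=P_0+P_1-h_0w-Vw.$$

Then $\Psi=0$ on $I$. Since $h_0w=\int W(t)\phi_{it}\,dt$, we also have

$$\Psi=\int\sum_{\rho^{N(t)}=1}\big\{e^{-|t|^\beta}\phi_{\rho t}-W(t)\phi_{i\rho t}\big\}\,dt.\tag{19}$$

The second inequality in (18) gives positivity. Subadditivity of $|x|^\beta$ shows that $P_0(x)$ lies between two positive multiples of $e^{-|x|^\beta}$, and that $e^{-|s|^\beta}h_0(x-s)\le Ce^{-|x|^\beta}$. For the points in $\sum'$ we have $|\operatorname{Re}\zeta|^\beta\le|t|^\beta-\beta|t|^{\beta-2\gamma}$, and so

$$e^{-|t|^\beta}|\phi_\zeta(x)|\le C\exp(-\beta|t|^{\beta-2\gamma})\,e^{-|x|^\beta}.$$

Each sum $\sum'$ has at most $|t|^\gamma$ terms, and is empty for $|t|<t_0$. We may therefore fix $t_0$ so large that $|P_1|+|Vw|\le P_0/2$. Then $f=\Psi/\int\Psi$ is a density, and $f\le Ce^{-|x|^\beta}$. By (6), $\operatorname{Var}h_j(X_1)\le C(j+1)^{-1/2}$.

It remains to bound the coefficients. By (16) and (19),

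$$|a_j|\le C\int_{\{t:\,N(t)\mid j\}}N(t)\Big(\frac{e^{-t^2/2}(t^2/2)^j}{j!}\Big)^{1/2}\big(e^{-|t|^\beta}+|W(t)|\big)\,dt.$$

The Poisson probability here is at most 1. When $|t|\le\frac12j^{1/2}$ it is at most $(e/8)^j\le e^{-j}$. For larger $|t|$, $N(t)$ is a multiple of $N(\frac12j^{1/2})$. With $\Lambda=\{j:N(\frac12j^{1/2})\mid j\}$, we obtain

$$|a_j|\le Ce^{-j/2}+C\,1_\Lambda(j)\exp(-\tfrac14j^{\beta/2}).$$

In particular $f$ is rapidly decreasing.

Let $\Lambda_n$ consist of all $j\le\log n$ and all $j\in\Lambda$ with $j\le(4\log n)^{2/\beta}$. The squared bias is then $O(1/n)$. The elements of $\Lambda\cap[Q,2Q]$ are multiples of $N(\frac12Q^{1/2})\ge cQ^{\gamma/2}$. They contribute $O(Q^{(1-\gamma)/2}/n)$ to the variance. Summing over dyadic $Q$, we bound the whole variance by

$$Cn^{-1}\{(\log n)^{1/2}+(\log n)^{(1-\gamma)/\beta}\},$$

which proves the theorem.

REMARK. We have not determined whether the exponent $\frac12$ is the least possible for densities with a gap.

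**8. Higher dimensions.** In $\mathbb R^m$ we take $j$ to be a multi-index and $h_j$ a product of Hermite functions. In (1) we keep the $j$ whose components are all at most $q(n)$.

THEOREM 7. *Let $f\in L^2(\mathbb R^m)$ be a density supported in $[-M,\infty)^m$. Then the MISE of any estimates of the form (2) satisfies (3) with $\alpha=m$. Conversely, if $\omega_n$ is as in Theorem 4, then (1) has MISE $O(\omega_n^m/n)$ for some compactly supported density and some nonrandom $q(n)$.*

For the converse take the product of $m$ copies of the density in Theorem 4. The squared bias is $O(n^{-2})$, and the variance is $O(q^{m/2}/n)$.

For the lower bound put

$$G(\nu)=\int f(x)\prod_{s=1}^m\psi_{\nu_s}(x_s)\,dx,\qquad F(\kappa)=G(\nu)\prod_{s=1}^m\frac{e^{iM\kappa_s}}{\sin(\pi\nu_s/2)},$$

where $\nu=\nu(\kappa)$ is defined coordinatewise and we may assume $M\ge0$. Applying the maximum principle in each variable, we obtain (13) with one factor for each coordinate.

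For $\theta\in[1,2]^m$ consider the function $z\mapsto F(z\theta)$ of one variable. Since $G>0$ on $(-2,0)^m$, it is bounded away from zero at $z=iy$, $\frac12\le y\le\frac34$, uniformly in $\theta$. The proof of (14) now gives

$$\int_0^\infty\frac{\log^-|G(\nu(t\theta))|}{1+t^2}\,dt\le C,\qquad\theta\in[1,2]^m.\tag{20}$$

Normalize $g=G/C_0$ so that $|g|\le\exp(2\sum|\operatorname{Im}\nu_s|)$ when all the $\operatorname{Re}\nu_s$ are large. Let $v_k$ be the mean of $\log^-|g|$ over $[4^k,2\cdot4^k]^m$. If $1.2\le2^{-k}t\le1.4$, this cube lies in the image of $[1,2]^m$ under $\theta\mapsto\nu(t\theta)$, whose Jacobian is at most $4^{(k+1)m}$. Hence, for all such $t$,

$$v_k\le4^m\int_{[1,2]^m}\log^-|g(\nu(t\theta))|\,d\theta.$$

These ranges of $t$ are disjoint, so (20) gives $\sum2^{-k}v_k<\infty$.

Put $L=\lceil8v_k\rceil+k$ and $L_k=4^{m-1}L$. Then $|g|\ge e^{-L/4}$ on half of the cube. Starting from such a point, apply Lemma 1 in the successive coordinates with $L,4L,\dots,4^{m-1}L$. This yields at least $(L/100)^m$ multi-indices with $|a_j|\ge e^{-L_k}$, all within $L_k$ of the nearest lattice point in each coordinate. Counting as in Section 3, we find at least $c4^{km}$ such multi-indices in $J_k^m$.

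By (7) and the Riemann–Lebesgue lemma, each has $\sigma_j^2\ge c2^{-km}$. Since $L_k\ge mk$, the product $n\sigma_j^2$ is large when $k$ is large and $\log n\ge2L_k$. The argument of Theorem 2 then gives $nR_n\ge c2^{km}$, and Lemma 2 finishes the proof.

## APPENDIX

We prove Lemma 1 by the contour method for sampling series with a Gaussian factor (compare [13]), inserting a polynomial to remove the large samples. Take $l=0$. Let $B$ be the set of integers $j$ with $0<|j|\le L$ and $|g(j)|\ge e^{-L}$, and suppose that it has $b<L/100$ elements. Put

$$\Phi(z)=\frac{g(z)e^{-z^2/(2L)}}{\sin\pi z}\;z\prod_{j\in B}(z-j).$$

Write $z=x+iy$, and consider the rectangle $|x|\le L+\frac12$, $|y|\le L$. In it the polynomial factor is at most $(3L)^{b+1}$ in modulus. On its boundary $|\sin\pi z|\ge\frac14e^{\pi|y|}$, so the modulus of the fraction is at most

$$4\exp\Big(-|y|+\frac{y^2-x^2}{2L}\Big)\le4e^{-L/2}.$$

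The only possible poles of $\Phi$ in the rectangle are at the nonzero integers outside $B$. Their residues are at most $e^{-L}(3L)^{b+1}$ in modulus, and they lie at distance at least $\frac12$ from $w$. Integrating $\Phi(z)/(z-w)$ around the boundary, we get

$$|\Phi(w)|\le C(3L)^{b+1}(e^{-L/2}+Le^{-L}).$$

The $s$th nearest nonzero integer to $w$ is at distance at least $s/2$. Also $|w/\sin\pi w|\ge1/\pi$. Hence $|\Phi(w)|\ge c|g(w)|\,b!/2^b$. Finally,

$$\frac{(6L)^b}{b!}=600^b\,\frac{(L/100)^b}{b!}\le(600e)^{L/100}<e^{L/8}.$$

It follows that $|g(w)|\le CLe^{-3L/8}$ with an absolute constant $C$. For large $L$ this contradicts $|g(w)|\ge e^{-L/4}$.
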